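# Sparse Patterns in Extremely Dilute Modular Networks: A Fourth-Root Law for Oscillatory Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

The connectivity needed by the modular autoassociator of Fulvi Mari (2004) is studied. The modules form a large random graph of mean degree $s'$, a pattern activates a fraction $\tau$ of them, and a random fraction $\varrho$ of the pattern is given as a cue. Retrieval follows the idealized, module-level form of the oscillatory process, with parallel update. Activities may be correlated in any way, provided that every module is recruited with probability $\tau$ and pattern sizes concentrate.

For a fixed target quality in $[1/2,1)$, small $\tau$ and $\varrho\ge\tau\ln(1/\tau)$, the least sufficient mean degree is proved to be
$$\left[\tau\left(\tau^{-\chi\varrho}-1\right)\right]^{-1/4},$$
where $\chi$ lies between two positive constants that depend only on the target. The lower bound covers all such pattern ensembles. It is attained by patterns that contain an erasure-correcting subnetwork, which lets a random cue activate almost all of a prescribed set of modules.

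In particular, for a fixed cue fraction and $\tau\to0$, retrieval can become perfect with $\tau^{-1/4}$ neighbours per module. Ensembles that obey the published formula for activity isles need $\tau^{-1+o(1)}$. That formula is therefore not a consequence of the pair statistics of the patterns.

**Keywords:** Modular network; oscillatory retrieval; correlated patterns; activity isles; bootstrap percolation.

## 1 Introduction

A cortical column receives long-range afferents from few other columns (Braitenberg and Schüz, 1991). If a memory also involves few columns, an active column will seldom have an active neighbour by chance, and a cue cannot spread. Models of association cortex meet this difficulty by assuming that connected modules tend to be active together (Fulvi Mari and Treves, 1998). The graph of connections limits how strong this correlation can be. Fulvi Mari (2000) studied that limit by means of a Boltzmann distribution of patterns.

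Fulvi Mari (2004) considered such a network when each local feature is shared by several patterns, so that one active neighbour does not identify the feature to retrieve. In the *oscillatory* process proposed there, modules try features during one step and lose poorly supported ones during the next. The paper concluded that correlated activation is needed for efficient retrieval. It also computed an upper bound $1-f$ on retrieval quality, due to *activity isles*: groups of active modules that are cut off from the cue.

These conclusions concern particular distributions of patterns. So do the other analyses of modular memories known to me, which mainly address storage capacity (O'Kane and Treves, 1992; Dubreuil and Brunel, 2016; Naim et al., 2018; Fulvi Mari, 2022). They leave open how much correlation can achieve. Here the graph, the dynamics and the random cue are kept as in the original model, and the distribution of patterns is optimized. The outcome is governed by the single parameter
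$$\Lambda=\frac{\varrho\,\ln(1/\tau)}{\ln(1+1/x)},\qquad x=\tau s'^4. \tag{1}$$
For small $\tau$ and $\varrho\ge\tau\ln(1/\tau)$, every ensemble with uniform recruitment and concentrated pattern size fails when $\Lambda$ is small, and some such ensemble succeeds when $\Lambda$ is large.

The closest mathematical work concerns bootstrap percolation (Chalupa et al., 1979), in which a vertex becomes active when two of its neighbours are. On a random graph of large mean degree $d$, a random initial set needs density of order $d^{-2}$ (Janson et al., 2012). The best initial set needs order $d^{-2}/\ln d$ (Feige et al., 2017; see Angel and Kolesnik, 2021, for a sharper lower bound). The counting argument of Section 3.2 and the growth in layers of Appendix A are adapted from Feige et al.

The present problem has two further constraints: the initial set cannot be chosen, and the patterns must use all modules equally. The main new step is to equip each pattern with a small subnetwork through which a random cue does the work of a chosen one, at the cost of a constant factor. It acts like an iteratively decoded erasure code (Luby et al., 2001), and it is found in the graph by the spread method (Alweiss et al., 2021; Frankston et al., 2021).

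Section 2 defines the model. Section 3 proves the two bounds and derives their consequences for activity isles. Section 4 discusses their scope. Three lemmas are proved in the Appendices.

## 2 Methods

### 2.1 Architecture

The graph $G$ has $M$ modules, each pair being joined by a *channel* independently with probability $s'/(M-1)$, where $s'\ge1$. The limit $M\to\infty$ is taken with all other parameters fixed. The expressions $o(M)$ and "with high probability" refer to this limit, and "bounded" means independent of $M$. Constants implied by $O(\cdot)$ are absolute.

### 2.2 Pattern statistics. Correlation

The *foreground* $S$ of a pattern is its set of active modules. An *ensemble* is a distribution of $S$ given $G$, for each $M$. It is *admissible* if

1. $\mathbb P(v\in S\mid G)=\tau$ for every module $v$;
2. $|S|/M\to\tau$ in probability.

Let $t_1$ be the probability, averaged over channels, that one end is in the foreground given that the other is. Then $s't_1$ is the mean degree within the foreground. By condition 2, the corresponding average over non-adjacent pairs tends to $\tau$. Admissible ensembles thus have the averaged pair statistics postulated by Fulvi Mari (2004, Section 2.3).

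The cue puts each foreground module in its correct feature independently with probability $\varrho<1$. All other modules start quiescent, and the cue is not held afterwards.

### 2.3 Retrieval dynamics

The dynamics is that of Table 1 of Fulvi Mari (2004), with the stability rule called "artificial" there, which counts supporting neighbours. An active module is either *correct* or *wrong*. An active module outside $S$ is always wrong. A cycle consists of two parallel updates.

* **High robustness.** Active modules keep their state. A quiescent foreground module with at least two correct neighbours becomes correct. With exactly one, it becomes correct with probability at least some $\pi>0$, independently of other modules, and wrong otherwise. A quiescent module outside $S$ may become wrong if it has an active neighbour.
* **Low robustness.** Wrong modules become quiescent. A correct module stays correct if it has at least two active neighbours, and becomes quiescent otherwise. A quiescent foreground module with at least two correct neighbours becomes correct.

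The value of $\pi$ reflects the amount of feature sharing and does not affect the results. For comparison, the *static* process has constant high robustness and activates a foreground module only when it has two correct neighbours.

The *retrieval quality* $Q$ is the expected number of correct modules at the end of a cycle, divided by $\tau M$. The expectation includes the graph. First the number of cycles and then $M$ tend to infinity. Upper bounds on $Q$ refer to upper limits, and lower bounds to lower limits.

## 3 Results

**Theorem 1.** *Let $\tau\le1/2$ and $\varrho\ge\tau$. If $\Lambda\le1/1200$, every admissible ensemble has $Q\le8\Lambda$. The same holds for the static process with $x=\tau s'^2$ in Eq. (1).*

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $\varepsilon\in(0,1/2]$ there is $\tau_0>0$ such that, if*
$$\tau\le\tau_0,\qquad \varrho\ge\tau\ln(1/\tau),\qquad \Lambda\ge C/\varepsilon,$$
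*then some admissible ensemble has $Q\ge1-\varepsilon$ under the oscillatory process.*

Let $s'_{\min}$ be the infimum of the mean degrees at which quality $1-\varepsilon$ is attainable. For $\tau$ and $\varrho$ as in Theorem 2, solving Eq. (1) gives
$$s'_{\min}=\left[\tau\left(\tau^{-\chi\varrho}-1\right)\right]^{-1/4}\quad\text{for some }\chi\in[\varepsilon/C,\,1200]. \tag{2}$$
When also $\varrho\le1/\ln(1/\tau)$, this is $[\tau\varrho\ln(1/\tau)]^{-1/4}$ up to a factor bounded in terms of $\varepsilon$.

### 3.1 Spread of retrieval

Say that a set $Z\subset S$ *generates* $v$ in $S$ if $v$ can be reached from $Z$ by repeatedly adding paths in $S$, of at most four channels, whose two ends are already present. Call a module *locked* if it is correct at the start of a cycle and has at least two foreground neighbours.

**Lemma 1.**

*(a) Enlarge the cue by repeatedly adding $j\le3$ modules that increase the number of internal channels by at least $j+1$, until this is impossible. The resulting set $\bar Z$ contains every module that is active at the end of any cycle.*

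*(b) A locked module stays correct forever. Every module generated in $S$ by locked modules almost surely becomes locked.*

*Proof.* (a) Suppose that all active modules lie in $\bar Z$ at the start of a cycle. After the first update they lie in $\bar Z$ or next to it. A module $u\notin\bar Z$ that is active after the second update has two such neighbours. Add $u$, together with the $i\le2$ of these neighbours that lie outside $\bar Z$. This adds $1+i$ modules and at least $2+i$ channels, a contradiction.

(b) After the first update, all foreground neighbours of a locked module are active. It therefore survives the second update.

Consider a foreground path with locked ends and $j\le3$ inner modules. No module is wrong at the start of a cycle. In each cycle, with conditional probability at least $\pi^3$, no inner module becomes wrong in the first update, and those next to the ends are then correct. If $j\le2$, they survive the second update and are locked. If $j=3$, the middle module has two correct neighbours, so it is correct after the second update and is locked. The case $j=1$ then applies to the other two. ∎

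The example drawn by Fulvi Mari (2004) is a path of three channels. Parallel update also completes paths of four, which accounts for the fourth power in Eq. (1).

### 3.2 Lower bound on connectivity

Fix $y\in(0,1)$ and $r>0$. By a union bound and $\binom nk\le(en/k)^k$, the probability that some set of $j=yM+o(M)$ modules spans at least $rj-o(M)$ channels is at most $(\Psi+o(1))^j$, where
$$\Psi=\frac ey\left(\frac{e\,y\,s'}{2r}\right)^{r}. \tag{3}$$

Suppose that $|\bar Z|\ge q\tau M$ with $q>\varrho$. Stop the enlargement in Lemma 1(a) when it first reaches this size. Each added module has brought at least $4/3$ channels on average. We obtain a set as above, with
$$y=q\tau,\qquad r=\tfrac43\,(1-\varrho/q). \tag{4}$$
Hence $Q\le q$ whenever these values give $\Psi<1$.

*Proof of Theorem 1.* Take $q=8\Lambda/\max(1,x)$. Since $x\ge\tau$,
$$\max(1,x)\ln(1+1/x)\le2\ln(1/\tau).$$
It follows that $q\ge4\varrho$, so $r\ge1$ and $y\ge\tau^2$. Using $(e/2r)^r\le e/2$ and $s'\ge1$,
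$$\Psi^3\le51\,y s'^4\,y^{-4\varrho/q}\le51\,qx\,\tau^{-8\varrho/q}=51\,qx\,(1+1/x)^{\max(1,x)}\le51\cdot8e\Lambda<1.$$

In the static process each added module brings two channels, so $r=2(1-\varrho/q)\ge3/2$. Then $\Psi\le e\,ys'^2y^{-2\varrho/q}$, and the same inequalities apply with $x=\tau s'^2$. ∎

The proof uses only the size of the cue, so choosing the cue would not evade the bound.

### 3.3 Patterns that attain the bound

This section proves Theorem 2. Most of each pattern is a *body*, generated by a small set of *seeds*. A second part, the *igniter*, collects the cue and activates almost all the seeds.

**Parameters.** Lemma 1(b) remains valid when channels are added. We may therefore work in a random subgraph of $G$ and assume $\Lambda=C/\varepsilon$. Throughout, $C$ is large and $\tau$ is sufficiently small. Equation (1) gives $\tau^{1/\Lambda}\le x\le\Lambda/(\varrho\ln(1/\tau))\le1/\tau$, and so
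$$\tau^{-1/5}\le s'\le\tau^{-1/2},\qquad x\ge s'^{\,-5/\Lambda}. \tag{5}$$

Put $d=2\lfloor s'/8\rfloor$ and $K=\lceil5/\varrho\rceil$. Then
$$K\le d(d-1)/2. \tag{6}$$
Indeed, if $\varrho\ln(1/\tau)\le\Lambda$, then $s'^4\ge\Lambda/(2\tau\varrho\ln(1/\tau))\ge\Lambda/(2\varrho^2)$. Otherwise $1/\varrho\le\ln(1/\tau)$, and Eq. (5) suffices.

We obtain $G$ by adding independent channels to the union of three independent random graphs $G_1,G_2,G_3$, each with edge probability $s'/(3M)$.

For large $d$, the $(d+2)$-core of a random graph appears at a mean degree asymptotic to $d$, and the fraction of vertices it contains tends to one as $d\to\infty$ (Pittel et al., 1996). Just above this threshold, with high probability, the core has a $d$-regular subgraph that misses at most one of its vertices (Prałat et al., 2011, Theorem 1). Hence $G_1$ and $G_2$ contain, with high probability, $d$-regular subgraphs $R_1$ and $R_2$, each on at least $(1-\varepsilon/4)M$ modules and with $o(M)$ cycles of any fixed length.

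**The body.** The following lemma is proved in Appendix A.

**Lemma 2.** *Let $\kappa=C_1\tau\varrho/\Lambda$, where $C_1$ is a suitable absolute constant. There are random sets $\Sigma\subset T$ of vertices of $R_1$, the seeds and the body, with these properties.*

*(a) Each vertex belongs to $T$ with probability at most $(1-\varepsilon/2)\tau$, with equality for all but $o(M)$ vertices. It belongs to $\Sigma$ with probability at most $\kappa/2$. Memberships are independent beyond a bounded distance.*

*(b) All but $o(M)$ vertices of $T$ are generated in $T$ by at most $d^{1/100}$ seeds, at bounded distance.*

**The igniter.** Fix a cubic graph of girth at least 15 (Erdős and Sachs, 1963), and insert one vertex in every edge. The resulting graph $B$ has girth at least 30. Let $b$ be its number of vertices, and distinguish one inserted vertex.

An *$m$-lift* of $B$ replaces each vertex by $m$ copies and each edge by a perfect matching. Copies of the vertices of degree three are called *hubs*. Copies of the distinguished vertex are called *slots*; they will be occupied by seeds. Set
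$$m=\lceil\kappa M\rceil,\qquad N=\lfloor1/(4b\kappa)\rfloor .$$
Then $M/8\le bNm\le M/3$. Since $\kappa=C_1s'^{\,-4}x\ln(1+1/x)/\ln(1/\tau)$, Eq. (5) gives $N\le d^{17/4}$. Moreover, for large $C$,
$$(1+6K)/N=O(\tau/\Lambda)\le\varepsilon\tau/4. \tag{7}$$

Take an abstract set $V$ consisting of $Nm$ copies of each vertex of $B$. Divide its slots, in advance, into $N$ blocks of size $m$. Let $W$ be a random graph on $V$ with edge probability $d^{9/10}/M$.

**Lemma 3.** *With high probability there are disjoint $m$-lifts $H_1,\dots,H_N$ of $B$ on $V$, with $H_i$ using the $i$-th block of slots, such that all but a fraction $O(d^{-1/20})$ of their edges lie in $W$.*

This is proved in Appendix B. Choose the lifts as a function of $W$.

**Assembly.** Draw $N$ independent pairs $(\Sigma_i,T_i)$ from Lemma 2. By Chebyshev's inequality, all $|\Sigma_i|$ are at most $m$ with high probability. Map $V$ into $R_2$ by a uniformly random injection $\phi_0$.

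Assign the seeds of $\Sigma_i$ to distinct, uniformly random slots of block $i$. Define $\phi$ by sending each assigned slot to its seed, unless that module is a seed of more than $d^{1/25}$ bodies. Everywhere else let $\phi=\phi_0$.

The map $\phi$ is independent of $W$. Given $\phi$, distinct pairs of modules are joined in the image of $W$ independently, with probability at most
$$(1+d^{1/25})^2\,d^{9/10}/M\le s'/(3M).$$
After deleting loops, we complete this image with independent edges to edge probability exactly $s'/(3M)$, and take the result as $G_3$. It is independent of $G_1$, $G_2$ and the bodies.

Next, divide the $R_2$-neighbours of the image of each hub into two equal *sides*. On each side choose uniformly $K$ of the non-backtracking walks of two steps from the hub, as Eq. (6) permits. Their endpoints are the *receptors* of the hub. Extend each walk by one uniform non-backtracking step, so that its receptor has two neighbours on it.

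Finally choose $i\in\{1,\dots,N\}$ uniformly. Let $S_0$ consist of $T_i$, of $\phi_0(H_i)$, and of the walks attached to the hubs of $H_i$. It contains $\phi(H_i)$. If any of the high-probability events used here fails, set $S_0=\emptyset$.

**Admissibility.** A module lies in $\phi_0(H_i)$ for at most one $i$. By regularity of $R_2$, it lies on one of the selected walks with probability at most $6K/N$, starting points aside. These statements hold conditionally on the graphs. Lemma 2(a) and Eq. (7) therefore give
$$\mathbb P(v\in S_0\mid G)\le(1-\varepsilon/5)\tau,\qquad |S_0|\le(1-\varepsilon/5)\tau M.$$
The second inequality holds with high probability, and we again put $S_0=\emptyset$ if it fails. The next lemma, proved in Appendix C and applied for each $G$, yields an admissible foreground $S\supset S_0$.

**Lemma 4.** *Let $2\tau\le\eta\le1$. Suppose that a random set $S_0$ contains each module with probability at most $(1-\eta)\tau$, and always has at most $(1-\eta)\tau M$ elements. Then it can be enlarged to a random set $S$ that contains each module with probability exactly $\tau$ and has $\operatorname{Var}|S|\le M$.*

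**Retrieval.** Mark every module independently with probability $\varrho$, and let the cue be the marked part of $S$. Marked receptors of $H_i$ are locked from the start.

Call a receptor *private* if no other hub of the same lift has chosen it. Because $\phi_0$ is uniform, a given receptor fails to be private with probability at most $2K/N\le\tau$. Call a hub *faulty* if any of the following holds:

* one of the six edges joining it to its three neighbouring hubs is missing from $W$;
* on some side fewer than $K/2$ of its receptors are private;
* its ball of radius three in $R_2$ contains a cycle.

By Lemma 3, Markov's inequality and Eq. (5), the expected fraction of faulty hubs, over all lifts, is $O(d^{-1/20})$.

Say that a hub is *lit* at round zero if it has a marked private receptor on each side. Given everything but the marks, non-faulty hubs of one lift fail to be lit at round zero independently, each with probability at most $2e^{-\varrho K/2}<1/4$. In each later round, light every non-faulty hub that has two lit neighbouring hubs. Perform $n=\lceil\log_2d\rceil$ rounds.

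A non-faulty hub that is unlit after round $j\ge1$ has two neighbouring hubs that were unlit after round $j-1$. Hence, from any hub unlit after round $n$, there is a non-backtracking walk through hubs unlit at round zero that either reaches a faulty hub or makes $n$ steps. There are three cases.

* The walk reaches a faulty hub without repetition. The expected number of such walks per faulty hub is at most $1+\sum_{j\ge1}3\cdot2^{j-1}4^{-j}=5/2$.
* It makes $n$ steps through distinct non-faulty hubs. For a given start this has probability at most $3\cdot2^{n-1}4^{-n}\le2/d$.
* It closes a cycle of $W$ of bounded length. In expectation this concerns $o(M)$ starting hubs.

Call a slot lit if its two hubs are lit and non-faulty. The expected fraction of unlit slots is then $O(d^{-1/20})$.

Lighting is independent of the bodies and of the assignment of seeds to slots. Also, a given seed of one body is a seed of more than $d^{1/25}$ bodies with probability $O(d^{-1/25})$, since $N\kappa\le1$. Thus, on average over $i$ and conditionally on the body, each seed is the image of a lit slot with probability $1-O(d^{-1/25})$.

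Every lighting step corresponds to a path of at most four channels in $S$, unless $\phi$ identifies two of its vertices. Such a path contains at most one slot, so an identification has probability of order $1/M$. The expected number of these exceptions is bounded, and each affects a bounded number of seeds and body modules. Apart from them, Lemma 1(b) shows that the images of lit hubs and lit slots become locked.

By Lemma 2(b) and a union bound, an expected fraction $1-O(d^{1/100-1/25})$ of the body becomes locked. Therefore
$$Q\ge(1-\varepsilon/4)(1-\varepsilon/2)-O(d^{-3/100})\ge1-\varepsilon.\qquad\blacksquare$$

### 3.4 Fixed cue. Activity isles

Fulvi Mari (2004, Section 3.3) gives the fraction of the foreground in non-cued isles as
$$f=\sum_{n\ge1}\frac{n^{n-1}}{n!}(s't_1)^{n-1}(1-\varrho)^ne^{-ns't_1}\ \ge\ (1-\varrho)\,e^{-s't_1}. \tag{8}$$

**Corollary.** *Fix $\varrho\in(0,1)$, let $\tau\to0$, and consider admissible ensembles under the oscillatory process.*

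*(a) With $s'=\tau^{-1/4}$ there are ensembles for which $Q\to1$ and $s't_1\le8/3+o(1)$.*

*(b) If $s'\le\tau^{-\alpha}$ with $0\le\alpha<1/4$, then $Q\le4\varrho(1-\alpha)/(1-4\alpha)+o(1)$.*

*(c) Ensembles that satisfy $Q\le1-f$, with $f$ given by Eq. (8), can have $Q\to1$ only if $s'\ge\tau^{-1+o(1)}$.*

*Proof.* Suppose $s'\le\tau^{-\alpha}$ with $\alpha<1$, and let $y=q\tau$ with $q$ fixed. Equation (3) gives $\Psi\to0$ for every $r>1/(1-\alpha)$. Together with Eq. (4), this proves (b). Taking $y=\tau$ instead bounds the number of channels in the foreground:
$$s't_1\le2/(1-\alpha)+o(1). \tag{9}$$
In (a), $x=1$ and $\Lambda\to\infty$, so Theorem 2 and Eq. (9) apply. In (c), Eq. (8) forces $s't_1\to\infty$, which by Eq. (9) excludes every $\alpha<1$. ∎

Consider the 5% cue of the original simulations. For the ensembles in (a), Eq. (8) gives $1-f<0.94$ once $\tau$ is small, yet their quality tends to one. Non-cued isles remain unreachable, but here they occupy a vanishing fraction of the pattern. Equation (8) describes a foreground that is locally a Poisson branching process, and the pair statistics do not imply this. For the same cue, (a) and (b) place the exponent needed for asymptotically perfect retrieval between $4/19\simeq0.21$ and $1/4$.

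## 4 Discussion

With independent activity, a foreground module has no foreground neighbour with probability $e^{-s'\tau}$. Retrieval from a small cue then needs of order $1/\tau$ channels per module. Correlation can reduce this number to about its fourth root, and Eq. (2) gives the limit of the reduction. The saving requires structure beyond pair correlation, since the foreground of the constructed patterns has bounded mean degree in the case of the Corollary. It also requires the oscillation: for the static process, Theorem 1 gives a lower bound with a square root in place of the fourth root.

The results concern the module-level transition rules, which are taken as the model and are not derived here from neurons. They place no limit on the number of cycles. The constants are large, so no improvement is claimed at the simulated values $\tau=0.1$ and $s'=8$. Lemma 3 is an existence statement and supplies no efficient learning rule.

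It remains open whether the transition in $\Lambda$ is sharp, and what the least connectivity is for cues smaller than $\tau\ln(1/\tau)$.

## Appendix A. Construction of the body

**Local rules.** By Petersen's theorem, $R_1$ is the union of $d/2$ edge-disjoint 2-factors. Once their cycles are oriented, every cycle-free ball of $R_1$ is a ball in the Cayley tree of a free group. We define the body on that tree by a translation-invariant rule that reads independent random labels within a bounded distance. On $R_1$, the rule is applied wherever the relevant ball is cycle-free, and the other $o(M)$ vertices are omitted. The *density* of a set is the probability that it contains a given vertex of the tree.

For each stage index $j\ge1$, reserve three *colours*, each a union of 2-factors of total degree $\delta_j=2\lfloor2^{-j-3}d\rfloor$. These can all be disjoint. Distinct vertices in one component of an unused colour lie in distinct components of the union of the used colours. Hence any set already constructed is independent site percolation on each component of an unused colour.

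**Chains.** Let $U$ be independent site percolation of density $\mu\delta^{-3}$ on a tree of large degree $\delta$, with $\mu\le1$. A *$k$-chain* is a directed path of $3(k-1)$ edges whose vertices in positions $0,3,\dots,3(k-1)$ lie in $U$. Call these $k$ vertices its *nodes*, and count chains by their first node.

*If $(\mu/2)^k\ge\delta^{-1/4}$, a local rule selects disjoint $k$-chains with density at least $\delta^{-7/2}$.*

To prove this, note that all $k$-chains together have density at least $\delta^{-3}(\mu/2)^k\ge\delta^{-13/4}$. Condition on one chain. Any chain that meets it does so in a segment, and there are at most $(3k)^3$ choices of that directed segment and its position in the second chain. The rest of the second chain consists of two extensions. An extension of $l$ edges contains $\lceil l/3\rceil$ new nodes, so the expected number of choices for it is at most $\delta^l\delta^{-3\lceil l/3\rceil}\le1$.

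Thus a chain meets at most $27k^3$ chains on average, itself included. Give the chains independent uniform labels, and keep a chain if its label is the smallest among those it meets. By Jensen's inequality it is kept with probability at least $1/(27k^3)$. Since $k\le\log_2\delta$, the claim follows.

**Growth with seeds.** Let $C_0$ be a large absolute constant, and put
$$a_0=\min(\tau,C_0d^{-4}),\qquad a_j=4^{-j}a_0,\qquad J=\lceil\log_4\ln d\rceil .$$
We construct sets $A_J,\dots,A_0$ with densities $a_J,\dots,a_0$. The set $A_J$ is independent site percolation, and all its vertices are seeds.

Given $A_j$, take its neighbours along the first colour of index $j$. They have density at least $\delta_ja_j/2$. Thin them independently to a set $U$ of density $\mu_j\delta_j^{-3}$, where $\mu_j=\min(1,\delta_j^4a_j/2)$. Set
$$k_j=\left\lfloor\frac{\ln\delta_j}{4\ln(2/\mu_j)}\right\rfloor .$$
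Here $\ln(2/\mu_j)=O(j+\ln(2+1/x))$, so $k_j\ge1$ by Eq. (5) when $C$ is large.

In the second colour, select disjoint $k_j$-chains and thin them to density $a_{j-1}/k_j$, which is less than $\delta_j^{-7/2}$. Add them to the body. Their nodes form $A_{j-1}$, and their first nodes are declared seeds.

A path of four edges leads from each node through the next node to $A_j$. Hence a chain is generated by its seed and at most $k_j$ vertices of $A_j$. The total density of seeds is at most
$$a_J+\sum_{j=1}^J\frac{a_{j-1}}{k_j}=O\!\left(\frac{a_0\ln(2+1/x)}{\ln d}\right)=O\!\left(\frac{\tau\ln(1+1/x)}{\ln(1/\tau)}\right)=O(\tau\varrho/\Lambda).$$
The middle step uses $a_0\le\tau$ when $x\le1$, and $a_0=O(\tau/x)$ when $x>1$. This fixes $C_1$.

**Growth without seeds.** If $a_0<\tau$, put $D_0=A_0$. Let $D_j$ be the set of midpoints of paths of four edges, in the third colour of index $j$, with both ends in $D_{j-1}$. Add one such path to the body for each midpoint.

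The $\delta_j$ directions from a vertex are independent, so the densities satisfy
$$\beta_j\ge c\,\min(1,\delta_j^2\beta_{j-1})^2$$
for an absolute $c>0$. Until the density reaches $c$, this gives $\beta_j\ge c'16^{-j}d^4\beta_{j-1}^2$ with $c'>0$ absolute. The quantities $z_j=c'16^{-j-2}d^4\beta_j$ then obey $z_j\ge z_{j-1}^2$. Choose $C_0$ so that $z_0\ge2$. The density exceeds $\tau$ within $\log_2\ln d+O(1)$ stages.

In either case the construction reaches density $\tau$. Stop at the first stage in which the body would exceed density $(1-\varepsilon/2)\tau$. Keep each new piece of that stage independently, with the probability that gives exactly this density. Every vertex of the body is then generated by at most
$$(1+\log_2d)^J\,2^{\log_2\ln d+O(1)}=\exp O\big((\ln\ln d)^2\big)\le d^{1/100}$$
seeds. This proves Lemma 2. ∎

## Appendix B. Embedding of the igniters

We use the following form of the spread lemma. Its proof follows Mossel et al. (2022).

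*Let $H$ be a random $h$-element subset of a finite set, with $\mathbb P(F\subset H)\le\omega^{|F|}$ for every $F$. Let $W$ contain each element independently with probability $p$, and put $\theta=2e\omega/p$. With probability at least $1-3\cdot2^{-\theta h/2}$, some possible value of $H$ has fewer than $\theta h$ elements outside $W$.*

*Proof.* Take $W$, $H$ and a copy $H'$ of $H$ independent. The law of $Y=W\cup H$ has density $L(y)=p^{-h}\,\mathbb P(H'\subset y)$ with respect to the law of $W$. Hence $\mathbb P(L(Y)\le t)\le t$.

Let $E$ be the event that the conclusion fails. On $E$, the inclusion $H'\subset Y$ forces $|H\cap H'|\ge\theta h$. Therefore
$$\mathbb E[L(Y);E]\le\mathbb E\big[p^{-|H\cap H'|};\,|H\cap H'|\ge\theta h\big]\le\sum_{j\ge\theta h}\binom hj\Big(\frac\omega p\Big)^j\le2^{1-\theta h}.$$
So $\mathbb P(E)\le t+2^{1-\theta h}/t$. Take $t=2^{-\theta h/2}$. ∎

*Proof of Lemma 3.* For each vertex of $B$ other than the distinguished one, divide its $Nm$ copies uniformly into $N$ numbered blocks of size $m$. For each edge of $B$ and each block number, join the two corresponding blocks by a uniform perfect matching. Let $H$ be the resulting edge set.

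Consider a subset $F$ of a possible value of $H$. Split every slot into separate leaves, one for each edge of $F$ at it. Take a component of the split graph with $l$ edges, $t$ slot leaves and $v$ other vertices. Every edge has one end at a hub, and $l-t$ edges have their other end at an inserted vertex that is not a slot. Hence
$$v\ge\frac l3+\frac{l-t}2=\frac{5l}6-\frac t2 .$$

Put $g=v-1$ if $t=0$, and $g=v$ otherwise. Then $g\ge4l/5$ in every case:

* If $t\le1$ and the component is a tree, then $g=l$.
* If $t\le1$ and it contains a cycle, then $l\ge30$ and $g\ge5l/6-1\ge4l/5$.
* If $t\ge2$, a path between two slot leaves projects to a non-backtracking walk in $B$ that returns to its start. The leaves are thus at mutual distance at least 30. Paths of 15 edges issuing from different leaves are edge-disjoint, so $l\ge15t$ and $g\ge5l/6-l/30=4l/5$.

For $F\subset H$, all vertices of a component must have the same block number. There are $N$ choices for it if $t=0$, and at most one otherwise. By the inequality $n(n-1)\cdots(n-a+1)\ge(n/e)^a$, any $a$ vertices other than slots receive prescribed numbers with probability at most $(e/N)^a$. Given the blocks, any $a$ prescribed edges appear with probability at most $(e/m)^a$. Since $v\le2l$ in each component,
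$$\mathbb P(F\subset H)\le\omega^{|F|},\qquad\omega=\frac{e^3}{N^{4/5}m}=O\!\left(\frac{N^{1/5}}M\right)=O\!\left(\frac{d^{17/20}}M\right).$$
With $p=d^{9/10}/M$ we have $\theta=O(d^{-1/20})$, while $\theta|H|$ grows linearly in $M$. The spread lemma completes the proof. ∎

## Appendix C. Uniform recruitment

To prove Lemma 4, form a flow network with one node for each possible value $A$ of $S_0$ and one for each module. Write $p_A=\mathbb P(S_0=A)$. The capacities are:

* $p_A(\tau M-|A|)$ from the source to $A$;
* $p_A$ from $A$ to each module $v\notin A$;
* $\tau-\mathbb P(v\in S_0)$ from $v$ to the sink.

The source and sink capacities have the same total, $\tau M-\mathbb E|S_0|$. Consider a cut that leaves an event $E$ of probability $\alpha$ on the source side, and a set $U$ of $\beta M$ modules on the sink side. Its capacity minus this total is
$$M[\alpha\beta+\tau(1-\alpha-\beta)]-\mathbb E\big[|S_0\setminus U|;E^c\big].$$

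Let $u=\max(\alpha,\beta)$ and $w=\min(\alpha,\beta)$. The two hypotheses bound the last expectation by $(1-\eta)\tau M(1-u)$. The difference is therefore at least
$$M[(u-\tau)w+\eta\tau(1-u)].$$
This is non-negative if $u\ge\tau$. It is also non-negative if $u<\tau$, because then $w<\tau\le\eta(1-u)$.

By the max-flow min-cut theorem, some flow saturates the source and the sink. Given $S_0=A$, add each $v\notin A$ independently, with probability equal to the flow from $A$ to $v$ divided by $p_A$. Every module then lies in $S$ with probability $\tau$. Given $S_0$, the size of $S$ has mean $\tau M$ and variance at most $M$. ∎
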